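\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Rates for Multiple Neural Operators\\ by Random Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Weihs and Schaeffer on the
approximation of Lipschitz multiple operator maps by separable ReLU architectures. The
network is built so that its output is exactly the expected value of the target at
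randomly rounded inputs. The error bound is then one triangle inequality, and no earlier
approximation theorem is needed. The construction also strengthens the conclusion: each
subnetwork acting on a function has one hidden layer of three neurons, with weights
polynomial in the inverse accuracy and the number of sensors.
\end{abstract}

\section{Introduction}

Multi-task operator learning asks for one network that approximates a whole family of
operators,
\[
G:W\longrightarrow\{G[\alpha]:U\to V\}_{\alpha\in W}.
\]
The function $\alpha\in W$ selects a task, and $G[\alpha]$ turns an input function
$u\in U$ into an output function in $V$. Multiple Neural Operators (MNO) \cite{WSZS} are
analyzed through the separable architecture
\begin{equation}\label{eq:arch}
\sum_{p}\sum_{k}\sum_{\ell}\theta_{pk\ell}\,l_p(\bm\alpha)\,b_k(\bm u)\,\tau_\ell(x),
\end{equation}
where $\bm\alpha$ and $\bm u$ list the values of $\alpha$ and $u$ at finitely many
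sensors. We call the ReLU networks $l_p,b_k$ \emph{branches} and the $\tau_\ell$
\emph{trunks}.

The main theorem of Weihs and Schaeffer \cite[Theorem 3.1]{WS} bounds the number, depth,
width, sparsity and weights of the subnetworks needed to approximate a Lipschitz map $G$
within $\eps$. In particular, the number of nonzero parameters can be taken to satisfy
\begin{equation}\label{eq:count}
N_\#\le\exp\bigl(c\,\eps^{-\max\{d_W,d_U\}}\log\eps^{-1}\bigr),
\end{equation}
where $d_W,d_U$ are the dimensions of the domains of $\alpha,u$.

Their proof starts from the deep ReLU approximation theorem \cite[Theorem 5]{LZLS}. Using
smooth partitions of unity, it passes from functions to functionals, then to operators,
and then to multiple operator maps. The intermediate results must be made uniform over
families of targets, and the subnetworks must twice be shown to sum approximately to one.
We replace this chain, including the imported theorem, by two explicit constructions and
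one inequality.

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{A direct proof of the approximation theorem.}
We round $\alpha,u,x$ independently to random nodes $\alpha',u',x'$, in such a way that
\eqref{eq:arch} equals $\E\,G[\alpha'][u'](x')$. This proves Theorem \ref{thm:main} with
the hypotheses, arbitrary sensor covers, numbers of subnetworks and sampled coefficients
of \cite{WS}. The most advanced fact used is that a continuous periodic function with
summable Fourier coefficients equals its Fourier series.

\item \textbf{Branches with three neurons.}
The theorem requires the width of the branches to stay bounded while their input
dimension $n$ tends to infinity. We obtain width three, without skip connections. The
depth falls from $\mathcal O(n^2\log(n/\eps))$ to two, and the weight bound from
exponential to polynomial (Table \ref{tab:sizes}).
\end{enumerate}

\subsection{Related Works}

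\paragraph{Operator and multiple operator learning.}
Separable operator networks go back to Chen and Chen \cite{CC}, and nearly optimal rates
for functionals, with smooth activations, to Mhaskar and Hahm \cite{MH}. Liu, Zhang, Liao
and Schaeffer \cite{LZLS} obtain rates for ReLU DeepONets by emulating tensor-product
bumps with Yarotsky's approximate multiplication \cite{Y17}. Their theorem underlies the
MNO rates of \cite{WSZS,WS} and the multi-input Sobolev rates of \cite{YZZLL}. The insight
that weights summing to one stop errors from accumulating across the variables is that of
\cite{WS}; we use it in exact form.

\paragraph{Partitions of unity and ridge functions.}
Writing an approximant as an expectation is the idea of Bernstein's proof of the
Weierstrass theorem. Our trunks are the simplicial hat functions used by Yarotsky
\cite{Y18} and by Pan, Hutter and B\"olcskei \cite{PHB}. Their description through one
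random threshold is familiar from the Lov\'asz extension. Song, Fan, Chen and Zhou
\cite{SFCZ} apply these hats to functionals. This is the closest exact construction, but
its width grows with the number of inputs (Remark \ref{rem:width}).

For the branches we follow the classical route from trigonometric polynomials to ridge
networks \cite{CC,MM}, using the Fej\'er kernel and the known Fourier series of a
piecewise linear interpolant \cite{Ga}. We add two observations. Interpolating the cosines
at the mesh size of the kernel preserves an exact nonnegative partition of unity, and
thinning the sensors leaves room to make each resulting ridge function its own branch.

\paragraph{Organization of the paper.}
Section \ref{sec:background} fixes the setting. Section \ref{sec:main} states the theorem
and the two lemmas behind it, and Section \ref{sec:conclusion} concludes. The Appendix
contains the complete proofs.

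\section{Background}\label{sec:background}

\subsection{General Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and
$\sigma(t)=\max\{t,0\}$. A \emph{$\delta$-cover} of $\Omega\subset\R^d$ is a finite list
of points of $\Omega$ such that every point of $\Omega$ is within distance $\delta$ of one
of them.

The dimensions $d_W,d_U,d_V$ are fixed, and constants may depend on them. This is also the
case in \cite{WS}, whose constants contain the volumes of the domains. No constant depends
on $\eps$ or on the number of sensors.

\subsection{Assumptions}

The hypotheses are those of \cite{WS}. All constants are positive, and $r_G,r_\cG\ge1$.

\begin{itemize}
\item[\textbf{S.1}] For $X\in\{W,U,V\}$, the set $X$ consists of $L_X$-Lipschitz functions
on $\Omega_X=[-\gamma_X,\gamma_X]^{d_X}$ bounded in absolute value by $\beta_X$.
\end{itemize}
Let $B_X\supset X$ be the closed ball of radius $\beta_X$ about $0$ in
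$L^\infty(\Omega_X)$.
\begin{itemize}
\item[\textbf{O.1}] For each $\alpha\in B_W$, the operator $G[\alpha]$ maps $B_U$ into
$V$, and for $u_1,u_2\in B_U$,
\[
\|G[\alpha][u_1]-G[\alpha][u_2]\|_\infty\le L_\cG\|u_1-u_2\|_{L^{r_\cG}(\Omega_U)}.
\]
\item[\textbf{O.2}] For $\alpha_1,\alpha_2\in B_W$ and $u\in B_U$,
\[
\|G[\alpha_1][u]-G[\alpha_2][u]\|_\infty\le L_G\|\alpha_1-\alpha_2\|_{L^{r_G}(\Omega_W)}.
\]
\end{itemize}

\subsection{Network Classes}

\begin{definition}[Feedforward ReLU Networks]\label{def:nn}
The class $\cF_{\rm NN}(n,1,L,p,K,\kappa,R)$ consists of the maps
$A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1:\R^n\to\R$ with the following
properties. The $A_i$ are affine, $\sigma$ acts coordinatewise, and each hidden layer has
at most $p$ neurons. At most $K$ weights and biases are nonzero, and each has magnitude at
most $\kappa$. The output has magnitude at most $R$.
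\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Near-Optimal Approximation Rates}

The following is \cite[Theorem 3.1]{WS}, with $N,H,P$ rounded to integers. Its last
sentence is an addition.

\begin{theorem}[Scaling Laws for the Separable Architecture]\label{thm:main}
Assume \textup{S.1, O.1} and \textup{O.2}. There are positive constants
\begin{gather*}
C(\gamma_V,L_V),\qquad C'(\beta_U,L_\cG,\gamma_U,r_\cG),\qquad
C_U(L_\cG,\gamma_U,r_\cG,L_U),\\
C''(\beta_W,L_G,\gamma_W,r_G),\qquad C_\zeta(L_G,\gamma_W,r_G,L_W)
\end{gather*}
with the following property for all sufficiently small $\eps>0$. Take any
$(C_U\eps/2)$-cover $c_1,\dots,c_{n_{c_U}}$ of $\Omega_U$ and any
$(C_\zeta\eps/2)$-cover $y_1,\dots,y_{n_{c_W}}$ of $\Omega_W$. Put
$\bm u=(u(c_i))_i$, $\bm\alpha=(\alpha(y_i))_i$ and
\[
N=\bigl\lceil4C\sqrt{d_V}/\eps\bigr\rceil,\qquad
H=\bigl\lceil8C'\sqrt{n_{c_U}}/\eps\bigr\rceil,\qquad
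P=\bigl\lceil2C''\sqrt{n_{c_W}}/\eps\bigr\rceil .
\]
Let $(n_1,n_2,n_3)=(d_V,n_{c_U},n_{c_W})$ and $(\rho_1,\rho_2,\rho_3)=(4,8,4)$. Then there
are classes $\cF_i=\cF_{\rm NN}(n_i,1,L_i,p_i,K_i,\kappa_i,1)$ with
\begin{equation}\label{eq:sizes}
L_i,K_i=\mathcal O\bigl(n_i^2\log(\rho_in_i/\eps)\bigr),\qquad p_i=\mathcal O(1),\qquad
\kappa_i=\mathcal O\bigl(n_i^{n_i/2+1}(\rho_i/\eps)^{n_i+1}\bigr),
\end{equation}
networks $\tau_\ell\in\cF_1$, $b_k\in\cF_2$, $l_p\in\cF_3$, and nodes
$v_\ell\in\Omega_V$, $u_k\in B_U$, $\alpha_p\in B_W$ such that
\begin{equation}\label{eq:main}
\sup_{\alpha\in W}\sup_{u\in U}\sup_{x\in\Omega_V}
\Biggl|G[\alpha][u](x)-\sum_{p=1}^{P^{n_{c_W}}}\sum_{k=1}^{H^{n_{c_U}}}
\sum_{\ell=1}^{N^{d_V}}
G[\alpha_p][u_k](v_\ell)\,l_p(\bm\alpha)\,b_k(\bm u)\,\tau_\ell(x)\Biggr|\le\eps .
\end{equation}
Moreover, the classes can be given the sizes in Table \ref{tab:sizes}.
\end{theorem}

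\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & number & depth & width & sparsity & parameter magnitude\\
\midrule
$\tau_\ell$ & $N^{d_V}$ & $d_V+2$ & $2d_V$ & $10d_V^2$
 & $\mathcal O(\sqrt{d_V}\,\eps^{-1})$\\
$b_k$ & $H^{n_{c_U}}$ & $2$ & $3$ & $n_{c_U}$ & $\mathcal O(n_{c_U}^3\eps^{-4})$\\
$l_p$ & $P^{n_{c_W}}$ & $2$ & $3$ & $n_{c_W}$ & $\mathcal O(n_{c_W}^3\eps^{-4})$\\
\bottomrule
\end{tabular}
\caption{Sizes of the subnetworks constructed here. No depth or width depends on $\eps$.}
\label{tab:sizes}
\end{table}

\begin{remark}[Total Number of Parameters]
Grid covers have $n_{c_U}=\mathcal O(\eps^{-d_U})$ and
$n_{c_W}=\mathcal O(\eps^{-d_W})$, so $N,H,P$ and the $K_i$ are polynomially bounded in
$\eps^{-1}$. The estimate
\[
N_\#\le(1+K_1+K_2+K_3)\,N^{d_V}H^{n_{c_U}}P^{n_{c_W}}
\]
then gives \eqref{eq:count}. Hence a budget of $M$ parameters yields the error
$\mathcal O\bigl((\log M/\log\log M)^{-1/\max\{d_W,d_U\}}\bigr)$.
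\end{remark}

\subsection{Random Rounding by ReLU Networks}

The theorem follows from two lemmas, neither of which involves $G$.

\begin{definition}[Representation of a Random Element]\label{def:rep}
A finite list of real weights and nodes $(\omega_k,\xi_k)_k$ \emph{represents} a finitely
valued random element $\xi'$ if $\sum_k\omega_kf(\xi_k)=\E f(\xi')$ for every real
function $f$.
\end{definition}

Nodes may be repeated and individual weights may be negative. Only the total weight at
each node has to be a probability.

\begin{lemma}[Rounding a Point]\label{lem:point}
Let $\Omega=[-\gamma,\gamma]^d$ and let $N\ge2$ be an integer. There are $N^d$ points
$v_\ell\in\Omega$ and networks
$\tau_\ell\in\cF_{\rm NN}(d,1,d+2,2d,10d^2,(1+\gamma^{-1})N,1)$ such that, for each
$x\in\Omega$, the list $(\tau_\ell(x),v_\ell)_\ell$ represents a random point $x'$ with
\[
|x-x'|\le4\gamma\sqrt d/N .
\]
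\end{lemma}

\begin{lemma}[Rounding a Function]\label{lem:function}
Let $U$ satisfy \textup{S.1}, let $c_1,\dots,c_n$ be a $\delta$-cover of $\Omega_U$ with
$0<\delta\le\gamma_U/24$, and let $H\ge2$ be an integer. Then $n\ge12$, and there are
$H^n$ functions $u_k\in B_U$ and networks
$b_k\in\cF_{\rm NN}(n,1,2,3,n,(2+\beta_U^{-1})nH^4,1)$ such that, for each $u\in U$, the
list $(b_k(\bm u),u_k)_k$ represents a random function $u'$ with
\[
\E\|u-u'\|_\infty\le51L_U\delta+\beta_U\sqrt n/H .
\]
\end{lemma}

\begin{remark}[Role of the Width Constraint]\label{rem:width}
If the branches could have width $2n$, Lemma \ref{lem:point} alone would suffice: round
$\bm u\in[-\beta_U,\beta_U]^n$ and read the result as a step function. Lemma
\ref{lem:function} is needed only because \eqref{eq:sizes} requires
$p_2,p_3=\mathcal O(1)$. A network of width less than its input dimension is constant
along the kernel of its first weight matrix, so it cannot be a localized bump. Under
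Definition \ref{def:nn}, any construction with one bump per subnetwork therefore has width
at least $d_V$ for the trunks and at least $n$ for the branches. The first number is fixed,
but the second grows as $\eps\to0$. Repeating nodes lets us spread a bump over many narrow
branches.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The approximation theorem of \cite{WS} comes down to rounding each of the three inputs
with small mean error. Independence produces the separable architecture, and the three
errors add. Because the rounding probabilities are computed exactly, the networks
contribute no further error. The generalization analysis and the lower bounds of
\cite{WS} are separate results and are not revisited here.

\appendix
\section*{Appendix}

\section{Near-Optimal Approximation Rates}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\Lambda_W=L_G|\Omega_W|^{1/r_G}$ and $\Lambda_U=L_\cG|\Omega_U|^{1/r_\cG}$, where
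$|\Omega|$ is the volume of $\Omega$, and choose
\[
C=5L_V\gamma_V,\quad C'=\Lambda_U\beta_U,\quad C''=3\Lambda_W\beta_W,\quad
C_U=\frac1{128\Lambda_UL_U},\quad C_\zeta=\frac1{128\Lambda_WL_W}.
\]
Let $\eps\le\min\{1,C,C',C'',\gamma_U/(12C_U),\gamma_W/(12C_\zeta)\}$. Then Lemma
\ref{lem:point} applies to $(\Omega_V,N)$, and Lemma \ref{lem:function} applies to $(U,H)$
and to $(W,P)$. They provide nodes and networks with the sizes in Table \ref{tab:sizes}.
These sizes satisfy \eqref{eq:sizes}, since $n_{c_U},n_{c_W}\ge12$.

Fix $\alpha,u,x$ and take their roundings $\alpha',u',x'$ to be independent. By Definition
\ref{def:rep}, used once in each variable, the triple sum in \eqref{eq:main} equals
$\E\,G[\alpha'][u'](x')$. Changing one argument at a time and using O.2, O.1 and S.1, we
get
\begin{align*}
\bigl|G[\alpha][u](x)-\E\,G[\alpha'][u'](x')\bigr|
&\le\Lambda_W\,\E\|\alpha-\alpha'\|_\infty+\Lambda_U\,\E\|u-u'\|_\infty+L_V\,\E|x-x'|\\
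&\le\Bigl(\frac{51}{256}+\frac16\Bigr)\eps+\Bigl(\frac{51}{256}+\frac18\Bigr)\eps
+\frac\eps5\le\eps.\qedhere
\end{align*}
\end{proof}

\section{Random Rounding by ReLU Networks}

\begin{proof}[Proof of Lemma \ref{lem:point}]
Use the coordinates $y_i=(N-1)(x_i+\gamma)/(2\gamma)\in[0,N-1]$, and let $v_\ell$ be the
point with coordinates $\ell\in\{0,\dots,N-1\}^d$. Draw a single $T$ uniformly from
$[0,1)$, and let $x'$ be the point with coordinates $\lfloor y_i+T\rfloor$. Then
$|x-x'|\le2\gamma\sqrt d/(N-1)\le4\gamma\sqrt d/N$. We have $x'=v_\ell$ exactly when
$\ell_i-y_i\le T<1-(y_i-\ell_i)$ for all $i$. This event has probability
\[
\tau_\ell(x):=\sigma\Bigl(1-\max_i\sigma(y_i-\ell_i)-\max_i\sigma(\ell_i-y_i)\Bigr)
\in[0,1].
\]

This formula is a network of width $2d$. The first layer computes the numbers
$\sigma(\pm(y_i-\ell_i))$, with at most $4d$ parameters bounded by $(1+\gamma^{-1})N$. Each
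of the next $d-1$ layers absorbs one more entry into each maximum, through
$\max\{s,t\}=\sigma(s)+\sigma(t-s)$ for $s\ge0$, and copies the unused entries. This takes
at most $2d+6$ parameters per layer. The last two layers take at most $6$ together. All
nonzero parameters after the first layer are $\pm1$, and the total number is at most
$2d^2+8d\le10d^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:function}]
We drop the subscript $U$ from $\Omega,\gamma,\beta$ and write $e(t)=\exp(2\pi\mathrm it)$.

\medskip\noindent\emph{Step 1: the nodes.}
Choose a maximal set of sensors with mutual distances greater than $50\delta$, and relabel
so that it is $c_1,\dots,c_m$. Each of these is the endpoint of a segment in $\Omega$ of
length $24\delta$. At least $12$ balls of the cover meet that segment, and their centers
lie within $25\delta$ of $c_i$. No center is counted for two indices $i$, so
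\[
n\ge12m .
\]
By maximality, we can partition $\Omega$ into measurable cells $\Omega_1,\dots,\Omega_m$
such that every point of $\Omega_i$ is within $51\delta$ of $c_i$.

Let $q=H^2\ge4$, $Q=\{0,\dots,q-1\}^m$ and $\langle t\rangle=\operatorname{dist}(t,\Z)$.
For $j\in Q$, let $w_j\in B_U$ be the step function equal to
$4\beta\langle j_i/q\rangle-\beta$ on $\Omega_i$. Given $u\in U$, define $z\in[0,1/2]^m$ by
$u(c_i)=4\beta z_i-\beta$. Since $z_i=\langle z_i\rangle$ and
$|\langle s\rangle-\langle t\rangle|\le\langle s-t\rangle\le\frac12|\sin\pi(s-t)|$, we have
\begin{equation}\label{eq:dist}
\|u-w_j\|_\infty\le51L_U\delta+2\beta D_j,\qquad
D_j:=\max_{i\le m}|\sin\pi(z_i-j_i/q)|\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: Fej\'er probabilities.}
Let $F(t)=\bigl|q^{-1}\sum_{a=0}^{q-1}e(at)\bigr|^2$. Orthogonality of the $q$-th roots of
unity and the geometric series give, respectively,
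\[
\sum_{r=0}^{q-1}F(t-r/q)=1,\qquad F(t)\sin^2(\pi t)=q^{-2}\sin^2(\pi qt)\le q^{-2}.
\]
By the first identity, for every $y\in\R^m$ the numbers
\begin{equation}\label{eq:fejer}
\varphi_j(y):=\prod_{i=1}^mF(y_i-j_i/q)
=q^{-2m}\sum_{a,a'\in Q}\cos\bigl(2\pi(a-a')\cdot(y-j/q)\bigr),\qquad j\in Q,
\end{equation}
form a product probability distribution on $Q$. Bounding the maximum in $D_j^2$ by a sum
and using the second identity, we obtain
\begin{equation}\label{eq:moment}
\sum_{j\in Q}\varphi_j(z)D_j^2
\le\sum_{i=1}^m\sum_{r=0}^{q-1}F(z_i-r/q)\sin^2\pi(z_i-r/q)\le\frac mq .
\end{equation}

\medskip\noindent\emph{Step 3: piecewise linear probabilities.}
Let $h(t)=\sigma(1-|t|)$, and interpolate the cosine linearly at the multiples of $1/q$:
\[
g(t):=\sum_{s\in\Z}\cos(2\pi s/q)\,h(qt-s).
\]
The function $\sum_{s\in\Z}h(t-s)\,e((s-t)/q)$ is continuous and $1$-periodic. Its Fourier
coefficients are
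\[
\lambda_\nu=\int_\R h(t)\,e\bigl(-(\nu+1/q)t\bigr)\,dt
=\Bigl(\frac{\sin\pi(\nu+1/q)}{\pi(\nu+1/q)}\Bigr)^2\ge0,\qquad\nu\in\Z .
\]
They are summable, so the function equals $\sum_\nu\lambda_\nu e(\nu t)$ everywhere. At
$t=0$ this gives $\sum_\nu\lambda_\nu=1$. Replacing $t$ by $qt$, multiplying by $e(t)$ and
taking real parts gives
\[
g(t)=\sum_{\nu\in\Z}\lambda_\nu\cos\bigl(2\pi(1+q\nu)t\bigr).
\]
Now put $g$ in place of the cosine in \eqref{eq:fejer}. Because $\nu(a-a')\cdot j$ is an
integer,
\begin{equation}\label{eq:mixture}
\psi_j(z):=q^{-2m}\sum_{a,a'\in Q}g\bigl((a-a')\cdot(z-j/q)\bigr)
=\sum_{\nu\in\Z}\lambda_\nu\,\varphi_j\bigl((1+q\nu)z\bigr).
\end{equation}
Thus $(\psi_j(z))_{j\in Q}$ is a mixture of probability distributions, and so is itself
one. Draw $J$ from it and set $u'=w_J$.

From $\sin t\ge t-t^3/6$ for $t\ge0$, we have $1-\lambda_0\le\pi^2/(3q^2)\le1/q$. Use
\eqref{eq:moment} for the term $\nu=0$ of the mixture and $D_j\le1$ for the others. This
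gives
\[
\E D_J^2\le\frac{m+1}{q}\le\frac{n}{4H^2}.
\]
By \eqref{eq:dist} and the Cauchy--Schwarz inequality,
$\E\|u-u'\|_\infty\le51L_U\delta+\beta\sqrt n/H$.

\medskip\noindent\emph{Step 4: the networks.}
Since $|(a-a')\cdot(qz-j)|\le mq^2-1$, the definition of $g$ shows that $\psi_j(z)$ is the
sum of the terms
\begin{equation}\label{eq:branch}
q^{-2m}\cos(2\pi s/q)\;h\bigl((a-a')\cdot(qz-j)-s\bigr),\qquad a,a'\in Q,\quad|s|<mq^2 .
\end{equation}
For $k=(j,a,a',s)$, let $b_k(\bm u)$ be this term and let $u_k=w_j$. Then
$(b_k(\bm u),u_k)_k$ represents $u'$. The number of indices $k$ is at most
\[
2m\,q^{3m+2}\le q^{6m}=H^{12m}\le H^n,
\]
and we add zero networks, with node $0$, to reach exactly $H^n$.

Finally, $z$ is an affine function of $\bm u$, and
$h(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$. So \eqref{eq:branch} is a network with one hidden
layer of three neurons, output bounded by $1$, and at most $3m+6\le n$ nonzero parameters.
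Its input weights, biases and output weights are bounded by $q^2/\beta$, $2mq^2$ and $2$,
respectively. All three bounds are at most $(2+\beta^{-1})nH^4$.
\end{proof}

\end{document}
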